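# Sampling Analysis for Adversarial Vision Transformers: How Many Patches Determine the Worst-Case Margin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Random removal of attention keys has been proposed as a way to make Vision Transformers (ViTs) more robust. We ask how far it moves the adversarial margin of a given network. Suppose that $k$ of the $m$ tokens are kept and that each token has $d$ coordinates with $\ell_\infty$ budget $\epsilon$. For fixed depth and norm bounds, the adversarial margin changes by

$$\widetilde{\mathcal O}\Big(k^{-1/2}+\min\big\{\epsilon\sqrt d,\ \epsilon d/\sqrt k\big\}\Big),$$

independently of the sequence length, the width and the number of heads. This is optimal up to logarithms. No algorithm that reads $k$ tokens of a long sequence does better, already for a two-block ReLU network with a skip connection and bounded spectral norms. For one block with one head, the dimension term disappears. We also analyze Drop-Key with independent masks. It never raises the expected adversarial margin by more than $\mathcal O(m^{-1/2})$, but an attacker who sees the masks can gain an amount that does not vanish with $m$. Leaving the [cls] row unmasked removes this gain.

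## 1 Introduction

ViTs classify an image by applying self-attention to a sequence of patches, and small perturbations of those patches can change their predictions. In *Generalization Analysis for Adversarial Vision Transformers*, Jiang et al. study the resulting adversarial loss through Rademacher complexity. Their experiments vary the number of tokens and apply Drop-Key [Li *et al.*, 2023], which deletes attention entries at random. They suggest that this sparsity limits the propagation of worst-case perturbations. Their theorems, however, concern unmasked networks of a fixed length.

This leaves a basic question. **Does a ViT have the same adversarial loss on a random subset of its tokens as on the whole image?** The answer determines whether dropping keys provides robustness, and whether an attack on a few patches can stand in for an attack on all of them.

Clean outputs are known to be stable under token sampling, but this does not settle the question. The attacker chooses a perturbation for every retained token and can fit these choices to the subset. The retained tokens thus act as a training set for the attacker, and we must determine how much an attack can overfit them. Our contributions are as follows.

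- We prove a sampling theorem for the exact adversarial margin of deep ViTs. The error is governed by the Gaussian width of the perturbation set of a single token. For one block with one head, even this dependence is absent.
- We prove a lower bound for all algorithms that matches up to logarithms. It rests on a two-block ViT whose adversarial margin encodes exactly the largest satisfiable fraction of a linear system over $\mathbb F_2$, with one equation per token.
- We show that with independent Drop-Key masks, the [cls] row is the only source of a non-vanishing change in the adversarial margin.

| Reference | Quantity | Adversarial | Error from $k$ samples |
|---|---|---|---|
| [Bohbot *et al.*, 2026] | Attention map | No | $\mathcal O_d(k^{-1/2})$ |
| [Levin and Chandrasekaran, 2026] | Transformer output | No | $\mathcal O(k^{-1/2})$ |
| [Barak *et al.*, 2011] | Dense constraint optimum, $q$ symbols | n/a | $(\log q/k)^{\Omega(1)}$ |
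| Theorem 4.2 | Single-layer margin | Yes | $\widetilde{\mathcal O}(k^{-1/2})$ |
| Theorems 4.4 and 4.7 | Multi-layer margin | Yes | $\widetilde\Theta(k^{-1/2}+\min\{\epsilon\sqrt d,\epsilon d/\sqrt k\})$ |

Table 1: Sampling guarantees at fixed depth and norm bounds.

## 2 Related Work

### 2.1 Random Masking in ViTs

Drop-Key [Li *et al.*, 2023] masks attention scores, while PatchDropout [Liu *et al.*, 2023] removes whole tokens. Wu et al. [2022] drop patches to accelerate adversarial training. Random and expander masks have been motivated by their spectral closeness to the complete graph [Zaheer *et al.*, 2020; Shirzad *et al.*, 2023]. We use that idea in Theorem 4.9(b).

### 2.2 Theoretical Analysis of Sampling

Bohbot et al. [2026] study the token sample complexity of attention. Chen et al. [2026] prove convergence to the infinite-context limit with dimension-free constants. Levin and Chandrasekaran [2026] obtain the rate $k^{-1/2}$ for transformers and $k^{-1/d}$ for general Wasserstein-Lipschitz functions. Our fixed-input estimates are of this known type. The new step is to control an optimization over all the tokens.

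Sampling theorems for optimal values are known for dense constraint satisfaction problems [Alon *et al.*, 2003; Barak *et al.*, 2011]. They apply to averages of functions of boundedly many variables, and a deep softmax network does not have that form.

Our upper bound combines the kernel view of attention [Choromanski *et al.*, 2021], support functions of averaged random sets [Artstein and Vitale, 1975], and random rounding of Minkowski sums [Cassels, 1975]. Feldman [2016] showed that uniform convergence of convex Lipschitz functions can require a number of samples linear in the dimension. We realize a similar obstruction inside a small network, using probabilistically checkable proofs of proximity on encoded inputs [Ben-Sasson *et al.*, 2006; Dinur, 2007].

## 3 Problem Formulation

**Notations.** We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. Norms are Euclidean for vectors and spectral for matrices. The unit ball of $\mathbb R^D$ is $\mathbb B$, and $\mathbb R^d\subseteq\mathbb R^D$ consists of the first $d$ coordinates. For $S\subseteq[m]$, $P_S$ denotes the average over $j\in S$, and $P=P_{[m]}$. The letter $C$ denotes absolute constants.

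**Preliminaries.** An input is a sequence $X=(x_1,\dots,x_m)$ in $\mathbb B$, with positional encodings included in the tokens. Put $z_0^0=x_{[\mathrm{cls}]}\in\mathbb B$ and $z_j^0=x_j$. For $0\le i\le m$, block $\ell\in[L]$ computes

$$a^\ell_{i,h}=\frac{\sum_{j=1}^m e^{\langle z_i^{\ell-1},W^{\ell,h}_{QK}z_j^{\ell-1}\rangle}z_j^{\ell-1}}{\sum_{j=1}^m e^{\langle z_i^{\ell-1},W^{\ell,h}_{QK}z_j^{\ell-1}\rangle}},\qquad z_i^\ell=\psi_\ell\big(z_i^{\ell-1},a^\ell_{i,1},\dots,a^\ell_{i,H}\big).\tag{1}$$

The output is $f(X)=w^\top z_0^L\in\mathbb R^K$. For $B,\lambda\ge1$, the class $\mathcal F(L,B,\lambda)$ consists of these networks under three conditions:

- $\|W_{QK}^{\ell,h}\|\le B$;
- each $\psi_\ell:\mathbb B^{H+1}\to\mathbb B$ is $\lambda$-Lipschitz with respect to the largest of the distances between its arguments;
- the columns of $w$ lie in $\mathbb B$.

The maps $\psi_\ell$ contain the value matrices, MLPs, skip connections and normalization. The multi-layer model of Jiang et al. has $H=1$ and $\psi_\ell(z,a)=\Pi_{\rm norm}(\sigma(\Pi_{\rm norm}(\sigma(aW_V)))W_C)$. Their single-layer model is the case $L=H=1$, after rescaling the output. Allowing [cls] to serve as a key changes margins by $\mathcal O(1/m)$; see Appendix B.

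We write $\beta$ for quantities at most $(2\lambda e^B)^{C}$ and $\kappa$ for quantities at most $(2\lambda e^B)^{CL}$. Their values may change between occurrences. They never depend on $m,k,d,D,H$ or $K$.

Let $\Delta\subset\mathbb R^d$ be a compact perturbation set containing $0$. Its radius and Gaussian width are

$$r=\max_{\delta\in\Delta}\|\delta\|,\qquad \omega=\mathbb E_{g\sim N(0,I_d)}\max_{\delta\in\Delta}\langle g,\delta\rangle .$$

For the $\ell_\infty$ attack, $\Delta=[-\epsilon,\epsilon]^d$, so $r=\epsilon\sqrt d$ and $\omega=\sqrt{2/\pi}\,\epsilon d$. We assume that clean inputs satisfy $x_j+\Delta\subseteq\mathbb B$, and set $\mathcal B(X)=\prod_j(x_j+\Delta)$.

**Definition 3.1.** Fix a label $y$. The margin and the adversarial margin are

$$M_f(X)=f(X)_y-\max_{y'\ne y}f(X)_{y'},\qquad \widetilde M_f(X)=\min_{\widetilde X\in\mathcal B(X)}M_f(\widetilde X).$$

The adversarial ramp loss equals $\min\{1,(1-\widetilde M_f/\gamma)_+\}$. Our upper bounds therefore transfer to it with a factor $1/\gamma$.

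Below, $S$ is a uniformly random $k$-subset of $[m]$ and $X_S=(x_j)_{j\in S}$. If every attention row in every block keeps only the keys in $S$, the network outputs $f(X_S)$. Thus $\widetilde M_f(X_S)$ is the adversarial margin under a shared mask that the attacker knows.

## 4 Main Results

### 4.1 Sampling Analysis for Single-Layer ViTs

We need to convert an attack on $X_S$ into an attack on $X$. The following lemma reduces this to uniform convergence over the tokens.

**Lemma 4.1.** *Let $\mathcal K_1,\dots,\mathcal K_m$ be nonempty compact sets of vectors of norm at most $A$ in a Hilbert space, and let $V_j(u)=\max_{v\in\mathcal K_j}\langle u,v\rangle$. For every $S$ and all $v_j\in\mathcal K_j$, $j\in S$, there are $v_j'\in\mathcal K_j$, $j\in[m]$, such that*

$$\|Pv'-P_Sv\|\le\sup_{\|u\|\le1}(P_S-P)V(u)+\frac{2A}{\sqrt m}.$$

**Theorem 4.2.** *Let $f\in\mathcal F(1,B,\lambda)$ have one head. For every $\Delta$, $X$ and $1\le k\le m$,*

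$$\mathbb E\big|\widetilde M_f(X_S)-\widetilde M_f(X)\big|\le\frac{\beta\log(2k)}{\sqrt k}.$$

Both proofs are in Appendix A.

### 4.2 Sampling Analysis for Multi-Layer ViTs

In a deep network, the features of a token depend on the perturbations of all other tokens. We separate the tokens by freezing the information that they exchange.

**Lemma 4.3.** *For $f\in\mathcal F(L,B,\lambda)$ there are a Hilbert space $\mathcal H$, a set $\Theta\subset\mathcal H^L$ that is a product of centered balls of radius $\beta$, maps $\Phi_\theta=(\Phi^1_\theta,\dots,\Phi_\theta^L):\mathbb B\to\Theta$ for $\theta\in\Theta$, and a $\kappa$-Lipschitz function $F:\Theta\to\mathbb R$ with the following properties. Write $\overline\Phi_\theta(X)$ for the average of $\Phi_\theta$ over the tokens of $X$.*

1. *$\Phi_\theta(x)$ is $\kappa$-Lipschitz in $(\theta,x)$, and $\Phi_\theta^\ell$ depends on $\theta$ only through $\theta_1,\dots,\theta_{\ell-1}$.*
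2. *Every sequence $X$, of any length, has a summary $\theta(X)\in\Theta$ with $\overline\Phi_{\theta(X)}(X)=\theta(X)$ and $M_f(X)=F(\theta(X))$.*
3. *For every $\theta\in\Theta$, $\ \|\theta(X)-\theta\|\le\kappa\|\overline\Phi_\theta(X)-\theta\|$.*

**Theorem 4.4.** *For every $f\in\mathcal F(L,B,\lambda)$, $\Delta$, $X$ and $1\le k\le m$,*

$$\mathbb E\big(\widetilde M_f(X_S)-\widetilde M_f(X)\big)_+\le\frac{\kappa}{\sqrt k},\tag{2}$$

$$\mathbb E\big|\widetilde M_f(X_S)-\widetilde M_f(X)\big|\le\kappa\left(\frac{\log(2k)}{\sqrt k}+\min\Big\{r,\frac{\omega\log(2k)}{\sqrt k}\Big\}\right).\tag{3}$$

**Remark 4.5.** The proofs are in Appendix B. The two directions differ. By (2), dropping tokens raises the adversarial margin by at most a dimension-free sampling error. The dimension enters only through the attacker's ability to exploit the subset.

Let $E_k$ be the right side of (3). Averaging over images shows that the adversarial risks on $k$ tokens and on $m$ tokens differ by at most $E_k/\gamma$, for every distribution and every $f$ in the class. Hence a model with excess adversarial risk $\alpha$ on subsampled images has excess adversarial risk at most $\alpha+2E_k/\gamma$ on whole images.

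### 4.3 A Matching Lower Bound

In this subsection $\Delta=[-\epsilon,\epsilon]^d$, $r=\epsilon\sqrt d\le1/3$, and $d$ exceeds an absolute constant. Call a network *simple* if it has the following form:

- $L=2$, $H=1$, $D=d$ and $W_{QK}=0$;
- each $\psi_\ell$ is a ReLU network with at most three hidden layers of width at most $d$;
- all weight matrices and bias vectors have norm at most $C$.

For a list of linear equations over $\mathbb F_2$, let $\operatorname{val}$ be the largest fraction that can be satisfied simultaneously.

**Lemma 4.6.** *There is an absolute constant $C_0$ with the following property. For $1\le p\le d/\log^{C_0}d$, there are a simple network $f$ and tokens $x(\alpha,b)$, indexed by $\alpha\in\mathbb F_2^p$ and $b\in\mathbb F_2$, such that for sequences of every length,*

$$\widetilde M_f\big((x(\alpha_j,b_j))_j\big)=r\big(1-\operatorname{val}\{\alpha_j\cdot u=b_j\}_j\big).$$

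**Theorem 4.7.** *Let $m\ge512k$ and $p=\min\{k,\lfloor d/\log^{C_0}d\rfloor\}$. There is a simple network $f$ with the following property. Every randomized algorithm that knows $f$, adaptively reads at most $k$ tokens of $X$, and estimates $\widetilde M_f(X)$ has error at least*

$$\frac1{16}\max\Big\{\frac1{\sqrt k},\ \epsilon\sqrt{\frac{dp}{k}}\Big\}$$

*with probability at least $1/3$, on some $X$ of length $m$.*

**Remark 4.8.** The proofs are in Appendix C. Theorems 4.4 and 4.7 show that attacking a random subset is a minimax optimal estimator up to logarithms. Accuracy $\eta\ll\epsilon\sqrt d$ takes $\widetilde\Theta((1+\epsilon^2d^2)/\eta^2)$ tokens.

With too few tokens, the estimate can fail completely. Let $X$ list all $2^{p+1}$ equations, so that $\widetilde M_f(X)=r/2$. The $i$-th sampled coefficient vector lies in the span of its predecessors with probability at most $2^{i-p-1}$. Hence $\widetilde M_f(X_S)=0$ with probability at least $1-2^{k-p}$. For $\gamma\le r/2$, the adversarial ramp loss then jumps from $0$ to $1$.

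### 4.4 Drop-Key with Independent Masks

Let $H=1$ and $0<\rho\le1/2$. The network $f_\xi$ multiplies term $j$ of both sums in (1) by $\xi^\ell_{ij}$, where these variables are independent $\mathrm{Bernoulli}(1-\rho)$. An empty row returns $0$. This is the masking rule used by Jiang et al.

**Theorem 4.9.** *Let $f$ range over the one-head networks in $\mathcal F(L,B,\lambda)$.*

*(a) For every $f$ and $X$, $\ \mathbb E|M_{f_\xi}(X)-M_f(X)|\le\kappa/\sqrt m$. Consequently,*

$$\Big|\min_{\widetilde X\in\mathcal B(X)}\mathbb E M_{f_\xi}(\widetilde X)-\widetilde M_f(X)\Big|\le\frac\kappa{\sqrt m},\qquad\mathbb E\big(\widetilde M_{f_\xi}(X)-\widetilde M_f(X)\big)_+\le\frac\kappa{\sqrt m}.$$

*(b) If the [cls] row is left unmasked in every block, then*

$$\mathbb E\sup_{f,X}\big|\widetilde M_{f_\xi}(X)-\widetilde M_f(X)\big|\le\frac{\kappa}{\sqrt m}.$$

*(c) Suppose all rows are masked, $\Delta=[-\epsilon,\epsilon]^d$ and $\epsilon\sqrt d\le1$. There is $f\in\mathcal F(2,1,1)$ with $M_f\equiv0$ such that, on the zero sequence, $\widetilde M_{f_\xi}\to-\rho\epsilon\sqrt d/2$ in probability as $m\to\infty$.*

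**Remark 4.10.** The proof is in Appendix D. In (c), the unmasked network ignores its input, so the masks create all of its sensitivity. These statements compare networks with the same weights. They do not exclude an effect of Drop-Key on which weights training finds, which is what the experiments of Jiang et al. measure.

## 5 Conclusions

We determined, up to logarithms, how many tokens are needed to estimate the adversarial margin of a norm-bounded ViT. Random masking can raise that margin only by a vanishing amount, while an attacker who knows the mask can lower it by much more.

Our optimality statement holds at fixed $L,B,\lambda$. The constant $\kappa$ is too large to give numerical guarantees for trained models. The lower bound uses a skip connection, as practical ViTs do. The upper bound also covers the deep skip-free model of Jiang et al., but we have not determined the sharp rate for that subclass.

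## Appendix A: Tools and Proofs for Section 4.1

In a Hilbert space, $g$ denotes a standard Gaussian vector of an arbitrary finite-dimensional subspace. Bounds involving $g$ are uniform in that subspace. We use the following standard facts; see [Ledoux and Talagrand, 1991; Vershynin, 2018], and [Srebro *et al.*, 2010] for this form of Dudley's bound.

- **Sudakov–Fernique.** If $\varphi$ is $A$-Lipschitz on $\Delta$, then $\mathbb E\sup_\delta\langle g,\varphi(\delta)\rangle\le A\omega$.
- **Sudakov.** If $\mathbb E\sup_{v\in\mathcal A}\langle g,v\rangle\le A$, then $\mathcal A$ contains an $\eta$-net of log-size at most $CA^2/\eta^2$.
- **Dual Sudakov.** If a seminorm $N$ satisfies $\mathbb EN(g)\le A$, then the unit ball has an $\eta$-net for $N$ of log-size at most $CA^2/\eta^2$.
- **Dudley.** A class bounded by $A$ has empirical Rademacher complexity on $k$ points at most $4\alpha+12k^{-1/2}\int_\alpha^A\sqrt{\log\mathcal N(\eta)}\,d\eta$ for $0<\alpha\le A$. Here $\mathcal N$ is the empirical $L^2$ covering number.

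The two covering statements extend to infinite dimension because every finite separated set spans a finite-dimensional space. We also use the variance bound for sampling without replacement:

$$\mathbb E\|(P_S-P)v\|\le\max_j\|v_j\|/\sqrt k.\tag{4}$$

Finally, define $R:\mathbb R\times\mathbb R^D\to\mathbb B$ by $R(s,v)=v/\max\{s,\|v\|,e^{-B}\}$. The denominator is 1-Lipschitz, at least $e^{-B}$ and at least $\|v\|$. Hence $R$ is $2e^B$-Lipschitz. If $(s,v)$ are the denominator and numerator of (1), each divided by $m$, then $R(s,v)=v/s$.

**Lemma A.1.** *Let $k\le m/2$. For $U\subseteq[m]$ with $|U|\ge k$, let $\mathcal G(U)$ be a class of functions $[m]\to[-A,A]$ that contains $0$ and increases with $U$. Suppose that whenever $S\subset U$, $|S|=k$ and $|U|=2k$, the class $\mathcal G(U)$ has an $\eta$-net in $L^2(P_S)$ of log-size at most $A^2/\eta^2$ for all $\eta\le A$. Then*

$$\mathbb E\sup_{G\in\mathcal G(S)}(P_S-P)G\le CA\log(2k)/\sqrt k.$$

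*Proof.* Draw distinct indices $j_1,\dots,j_k,j_1',\dots,j_k'$ uniformly. They form sets $S$ and $S'$ with union $U$. For any $G$ chosen from $S$ alone,

$$(P_S-P)G=\tfrac{m-k}m\,\mathbb E[(P_S-P_{S'})G\mid S].$$

The expectation in the lemma is therefore at most $\mathbb E\sup_{G\in\mathcal G(U)}(P_S-P_{S'})G$. Swapping $j_t$ with $j_t'$ preserves both the joint law and $U$. Inserting independent signs thus bounds this by twice the expected Rademacher complexity of $\mathcal G(U)$ on $S$. Apply Dudley's bound with $\alpha=A/\sqrt k$. ∎

**Reduction to $k\le m/2$.** It suffices to prove Theorem 4.2 and (3) in this range. For any other $k\ge2$, take a uniform $\lfloor k/2\rfloor$-subset of $S$. It is also uniform in $[m]$. Compare it with both $X_S$ and $X$, and use the triangle inequality. The case $k=1$ follows from $|M_f|\le2$.

**Proof of Lemma 4.1.** Let $Z$ be the supremum in the statement. The convex set $\mathcal C=\frac1m\sum_j\operatorname{conv}\mathcal K_j$ has support function $PV$. Therefore

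$$\operatorname{dist}(P_Sv,\mathcal C)=\sup_{\|u\|\le1}\big(\langle u,P_Sv\rangle-PV(u)\big)\le Z.$$

Choose a point of $\mathcal C$ within $Z+A/\sqrt m$ of $P_Sv$. It equals $\mathbb E\,Pv'$ for some independent random vectors $v_j'\in\mathcal K_j$. Since $\mathbb E\|Pv'-\mathbb EPv'\|^2\le A^2/m$, some realization lies within $A/\sqrt m$ of that point. ∎

**Proof of Theorem 4.2.** Let $q=W_{QK}^\top x_{[\rm cls]}$ and $\chi_0(x)=e^{\langle q,x\rangle}(1,x)$. Through $R$, the margin is a $\beta$-Lipschitz function of the token average of $\chi_0$. Restricting an optimal attack on $X$ to $S$ and applying (4) gives $\mathbb E(\widetilde M_f(X_S)-\widetilde M_f(X))_+\le\beta/\sqrt k$.

For the other direction, apply Lemma 4.1 to $\mathcal K_j=\chi_0(x_j+\Delta)$ and an optimal attack on $X_S$. This gives

$$\widetilde M_f(X)-\widetilde M_f(X_S)\le\beta\sup_{\|u\|\le1}(P_S-P)V(u)+\beta/\sqrt m.$$

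For $u=(t,v)$, the support function factors as

$$V_j(u)=e^{\langle q,x_j\rangle}\varphi_v\big(t+\langle v,x_j\rangle\big),\qquad\varphi_v(s)=\max_{\delta\in\Delta}e^{\langle q,\delta\rangle}\big(s+\langle v,\delta\rangle\big).$$

Since $\|\delta\|\le2$, each $\varphi_v$ is $\beta$-bounded and $\beta$-Lipschitz on $[-2,2]$. Such functions have uniform $\eta$-nets of log-size $\beta/\eta$. By dual Sudakov, the functions $j\mapsto t+\langle v,x_j\rangle$ have $\eta$-nets in $L^2(P_S)$ of log-size $C/\eta^2$. Composing the two nets verifies Lemma A.1 with $A=\beta$, for a class that does not depend on $U$. ∎

## Appendix B: Proofs for Section 4.2

**Proof of Lemma 4.3.** Define $\phi(z)=(B^{n/2}z^{\otimes n}/\sqrt{n!})_{n\ge0}$, so that $\langle\phi(q),\phi(z)\rangle=e^{B\langle q,z\rangle}$. On $\mathbb B$ we have $\|\phi(z)\|^2\le e^B$. The derivative in direction $v$ has squared norm

$$\big(B\|v\|^2+B^2\langle z,v\rangle^2\big)e^{B\|z\|^2}\le\beta\|v\|^2.$$

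Hence $\phi$ and $\chi(z)=(1,z)\otimes\phi(z)$ are $\beta$-Lipschitz, and $\|\chi(z)\|\le\sqrt2e^{B/2}$. Let $\mathcal H$ be the tensor product space containing $\chi(z)$. Let $\Theta$ be the product of $L$ balls of radius $\sqrt2e^{B/2}$.

View $\vartheta\in\mathcal H$ as a Hilbert–Schmidt operator into $\mathbb R^{1+D}$, and put $\vartheta[q]=\vartheta\phi(q)$. Then $\chi(z)[q]=e^{B\langle q,z\rangle}(1,z)$. For $q,q'\in\mathbb B$ and $\|\vartheta\|\le\sqrt2e^{B/2}$,

$$\|\vartheta[q]-\vartheta'[q']\|\le\beta\big(\|\vartheta-\vartheta'\|+\|q-q'\|\big).\tag{5}$$

Set $T_\theta^0(x)=x$. Given $z=T_\theta^{\ell-1}(x)$, define

$$T_\theta^\ell(x)=\psi_\ell\Big(z,\big(R(\theta_\ell[(W_{QK}^{\ell,h})^\top z/B])\big)_{h\in[H]}\Big),\qquad\Phi_\theta^\ell(x)=\chi(z).$$

Let $F(\theta)$ be the margin of the score vector $w^\top T_\theta^L(x_{[\rm cls]})$. By (5),

$$\|T_\theta^\ell(x)-T_{\theta'}^\ell(x')\|\le\beta\big(\|T_\theta^{\ell-1}(x)-T_{\theta'}^{\ell-1}(x')\|+\|\theta_\ell-\theta_\ell'\|\big).\tag{6}$$

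This proves property 1 and the Lipschitz bound for $F$.

Put $\theta_\ell(X)=\frac1m\sum_j\chi(z_j^{\ell-1})$. Induction on $\ell$ gives $T^\ell_{\theta(X)}(z_i^0)=z_i^\ell$, which proves property 2.

For property 3, let $\eta=\|\overline\Phi_\theta(X)-\theta\|$ and $\nu_\ell=\sup_x\|T^\ell_{\theta(X)}(x)-T_\theta^\ell(x)\|$. Then $\|\theta_\ell(X)-\theta_\ell\|\le\beta\nu_{\ell-1}+\eta$. By (6), $\nu_\ell\le\beta(\nu_{\ell-1}+\eta)$. Since $\nu_0=0$, the claim follows. ∎

If [cls] is also a key, the network has the summary $\theta'$ of the sequence $(x_{[\rm cls]},X)$. This satisfies $\|\overline\Phi_{\theta'}(X)-\theta'\|\le\kappa/m$. By property 3, the margin changes by at most $\kappa/m$, as claimed in Section 3.

**Proof of Theorem 4.4.**

*Step 1: fixed inputs.* Let $Y$ be a fixed sequence of length $m$. Apply property 3 to $Y_S$ with $\theta=\theta(Y)$. By (4),

$$\mathbb E|M_f(Y_S)-M_f(Y)|\le\kappa/\sqrt k.\tag{7}$$

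Taking $Y$ to be an optimal attack on $X$ proves (2).

For $\widetilde X\in\mathcal B(X)$, property 1 gives $\|\overline\Phi_{\theta(X)}(\widetilde X)-\theta(X)\|\le\kappa r$. Thus $|\widetilde M_f-M_f|\le\kappa r$ at every length. With (7), this bounds the left side of (3) by $\kappa(r+k^{-1/2})$. It remains to prove the bound $\kappa(1+\omega)\log(2k)/\sqrt k$ for $k\le m/2$.

*Step 2: extending an attack.* Let $\mathcal K_j(\theta)=\Phi_\theta(x_j+\Delta)$, with support function $V_j(u,\theta)$. For $U\subseteq[m]$, let $\mathcal Y(U)$ be the union of $\mathcal B(X_{S_0})$ over all $k$-subsets $S_0$ of $U$. Define

$$\mathcal G(U)=\{j\mapsto V_j(u,\theta(Y)):\ \|u\|\le1,\ Y\in\mathcal Y(U)\},\qquad Z=\sup_{G\in\mathcal G(S)}(P_S-P)G.$$

Let $Y$ be an optimal attack on $X_S$ and let $\theta=\theta(Y)$. By property 2, $\theta=P_Sv$ for some $v_j\in\mathcal K_j(\theta)$. Lemma 4.1 gives $\widetilde X\in\mathcal B(X)$ with $\|\overline\Phi_\theta(\widetilde X)-\theta\|\le Z+\kappa/\sqrt m$. By property 3,

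$$\widetilde M_f(X)\le F(\theta(\widetilde X))\le\widetilde M_f(X_S)+\kappa\big(Z+m^{-1/2}\big).\tag{8}$$

*Step 3: the width of one token.* For every fixed $\theta$ and $j$,

$$\Big(\mathbb E\sup_{v\in\mathcal K_j(\theta)}\langle g,v\rangle^2\Big)^{1/2}\le\kappa(1+\omega).\tag{9}$$

To see this, let $v_0=\Phi_\theta(x_j)\in\mathcal K_j(\theta)$. Symmetry and Sudakov–Fernique give $\mathbb E\sup_v|\langle g,v-v_0\rangle|\le2\kappa\omega$. Also $\mathbb E|\langle g,v_0\rangle|\le\kappa$. The function $g\mapsto\sup_v|\langle g,v\rangle|$ is $\kappa$-Lipschitz, so its variance is at most $\kappa^2$ by the Gaussian Poincaré inequality. This proves (9). The same bound holds for each component $\Phi^\ell_\theta$.

*Step 4: covering the reachable summaries.* Fix $U$ with $|U|=2k$. We build a net one block at a time. Given a prefix $\hat\theta_1,\dots,\hat\theta_{\ell-1}$, the map $\Phi^\ell_{\hat\theta}$ is determined. Put $\mathcal A=\{\overline\Phi{}^\ell_{\hat\theta}(Y):Y\in\mathcal Y(U)\}$. By Step 3,

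$$\mathbb E\sup_{v\in\mathcal A}\langle g,v\rangle\le\frac1k\sum_{j\in U}\mathbb E\sup_{\delta\in\Delta}\big|\langle g,\Phi^\ell_{\hat\theta}(x_j+\delta)\rangle\big|\le\kappa(1+\omega).$$

Sudakov's inequality gives an $\eta$-net of $\mathcal A$ of log-size $\kappa(1+\omega)^2/\eta^2$. Extend the prefix by every point of this net. After $L$ steps we have a subset of $\Theta$, again of log-size $\kappa(1+\omega)^2/\eta^2$.

Given $Y\in\mathcal Y(U)$, choose each $\hat\theta_\ell$ in turn within $\eta$ of $\overline\Phi{}^\ell_{\hat\theta}(Y)$. Then $\|\overline\Phi_{\hat\theta}(Y)-\hat\theta\|\le\sqrt L\eta$, so property 3 gives $\|\theta(Y)-\hat\theta\|\le\kappa\eta$. By property 1,

$$|V_j(u,\theta(Y))-V_j(u,\hat\theta)|\le\kappa\eta\quad\text{for all }j\text{ and }\|u\|\le1.$$

*Step 5: covering the directions.* For each net point $\hat\theta$, define the seminorm

$$N(u)=\Big(\frac1k\sum_{j\in S}\sup_{v\in\mathcal K_j(\hat\theta)}\langle u,v\rangle^2\Big)^{1/2}.$$

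The $L^2(P_S)$ distance between $V(u,\hat\theta)$ and $V(u',\hat\theta)$ is at most $N(u-u')$. By (9), $\mathbb EN(g)\le\kappa(1+\omega)$. Dual Sudakov gives an $\eta$-net of directions of log-size $\kappa(1+\omega)^2/\eta^2$.

After rescaling $\eta$, Steps 4 and 5 verify Lemma A.1 with $A=\kappa(1+\omega)$. Thus $\mathbb EZ\le\kappa(1+\omega)\log(2k)/\sqrt k$. Combining this with (8) and (2) proves (3). ∎

## Appendix C: Proofs for Section 4.3

We use two published results.

**Codes** [Spielman, 1996]. There is an absolute $\tau>0$ such that, for every $n$, some systematic code $\operatorname{Enc}:\{0,1\}^n\to\{0,1\}^N$ has $N=\mathcal O(n)$, relative distance at least $\tau$, and an encoding circuit of size $\mathcal O(n)$.

**Proofs of proximity** [Dinur, 2007, building on Ben-Sasson and Sudan, 2008]. For fixed $\tau$ there are constants $q$ and $c_0>0$ with the following property. Every Boolean circuit of size $s$, counting its inputs, has an associated $q$-CNF formula in its input variables and auxiliary variables. The formula has $\mathcal O(s\log^Cs)$ clauses and satisfies:

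- every accepted input extends to a satisfying assignment;
- if an assignment violates less than a $c_0$ fraction of the clauses, then its input part is at relative Hamming distance less than $\tau/4$ from an accepted input.

This is Dinur's quasilinear assignment tester, with each constant-size constraint written as a constant number of clauses.

**Proof of Lemma 4.6.** The attacker will broadcast an encoded solution through attention. Inside each token, it will also write a proof that this solution satisfies the token's equation.

*The formula.* Consider the circuit on two words $(\mathsf E,\mathsf U)$ of length $N$ that accepts exactly when

$$\mathsf E=\operatorname{Enc}(\alpha,b),\qquad\mathsf U=\operatorname{Enc}(u,0),\qquad\alpha\cdot u=b$$

for some $\alpha,u\in\mathbb F_2^p$ and $b\in\mathbb F_2$. Since the code is systematic, this circuit has size $\mathcal O(p)$. For $C_0$ large enough, its formula has at most $d/q$ clauses. Repeat literals so that each clause has exactly $q$ of them. Then repeat the whole formula until its number $T$ of clauses satisfies $d/2\le qT\le d$.

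*The tokens.* Assign each occurrence of a literal its own coordinate, called a slot. Let $Q$ be the orthogonal projection that averages over slots of the same variable. The token $x(\alpha,b)$ equals $\pm2\epsilon$ on the slots of $\mathsf E$, according to $\operatorname{Enc}(\alpha,b)$, with the positive sign meaning true. It is zero elsewhere. Every perturbed token has norm at most $3r\le1$.

*The network.* Given $(z,a)$, form a vector $s$ that agrees with $a$ on the slots of $\mathsf U$ and with $z$ elsewhere. For a slot $i$, let $l_i=(Qs)_i$ if its literal is positive and $l_i=-(Qs)_i$ otherwise. With $J$ ranging over clauses, set

$$\pi_J=\Big(\epsilon-\sum_{i\in J}(l_i)_+\Big)_+,\qquad t=\Big(r-\frac{\sqrt d}{c_0T}\sum_J\pi_J\Big)_+,\qquad\psi_1(z,a)=(r-t)e_1.$$

The four linear maps have norms at most $1$, $\sqrt q$, $\sqrt{2q}/c_0$ and $1$. Every bias vector has norm at most $r$. Take $\psi_2(z,a)=a$, $w=(e_1,0)$ and $y=1$. This network is simple. Its margin is $r-\frac1m\sum_jt_j$, where $t_j\in[0,r]$ is the value of $t$ at token $j$.

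*An attack from a solution.* Fix $u$. In every token, write $\operatorname{Enc}(u,0)$ on the slots of $\mathsf U$, using values $\pm\epsilon$. Uniform attention returns the same values on these slots. If $\alpha_j\cdot u=b_j$, also write a satisfying auxiliary assignment in token $j$. Every true literal then has $l_i\ge\epsilon$, so all $\pi_J$ vanish and $t_j=r$. Hence $\widetilde M_f\le r(1-\operatorname{val})$.

*A solution from an attack.* Fix any attack. At token $j$, declare a variable true if its entries in $Qs$ are positive. A variable without slots takes its value from $\operatorname{Enc}(\alpha_j,b_j)$ if it belongs to $\mathsf E$, and is false otherwise.

The resulting word $\mathsf E$ is $\operatorname{Enc}(\alpha_j,b_j)$, because a perturbation cannot change the sign of $\pm2\epsilon$. The resulting word $\mathsf U$ is the same for all $j$, because it is read from the common attention output.

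A false literal has $l_i\le0$, so every violated clause has $\pi_J=\epsilon$. Thus $t_j>0$ forces fewer than $c_0T$ violations. In that case $(\mathsf E,\mathsf U)$ differs from an accepted input in fewer than $\tau N/2$ positions. By the distance of the code, that input encodes the equation $(\alpha_j,b_j)$ and a solution $u$ uniquely determined by $\mathsf U$. So a single $u$ satisfies every equation with $t_j>0$. Hence $\widetilde M_f\ge r(1-\operatorname{val})$. ∎

**Proof of Theorem 4.7.** We use Le Cam's method. Suppose that two exchangeable distributions on sequences, and a statistic $\zeta$, satisfy the following:

- their $k$-token marginals are within total variation $0.27$;
- $\zeta\le\frac12+\frac\eta4$ under the first and $\zeta\ge\frac12+\frac{3\eta}4$ under the second, apart from failure probabilities that sum to at most $0.06$.

By exchangeability, $k$ distinct tokens read adaptively have the same law as the first $k$ tokens. Thresholding an estimate of $\zeta$ at $\frac12+\frac\eta2$ gives a test whose two error probabilities sum to at least $0.73$. Therefore, on some input, the estimate errs by at least $\eta/4$ with probability at least $(0.73-0.06)/2>1/3$. We apply this twice and keep the network that gives the larger bound.

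*The second term.* Use the network of Lemma 4.6, with $\zeta=\operatorname{val}$ and $\eta=\frac14\sqrt{p/k}$. Under the first distribution, the equations are independent and uniform. Under the second, draw $u$ uniformly. Then draw independent equations with $\alpha_j$ uniform and $b_j=\alpha_j\cdot u$ with probability $\frac12+\eta$.

We have $m\eta^2/8\ge4p$. Hoeffding's inequality, with a union bound over solutions for the first distribution, bounds the total failure probability by $(2^p+1)e^{-4p}<0.06$.

Given $u$, the likelihood ratio of one token is $1+2\eta(-1)^{b+\alpha\cdot u}$. Under the first distribution, the product of the ratios for $u$ and $u'$ has mean $1+4\eta^2\mathbb 1\{u=u'\}$. The $k$-token marginals therefore have

$$\chi^2=2^{-p}\big((1+4\eta^2)^k-1\big)\le2^{-p}(e^{p/4}-1)\le\tfrac14.$$

Their total variation is at most $\frac12\sqrt{\chi^2}\le\frac14$. The resulting error in the margin is $r\eta/4=\frac{\epsilon}{16}\sqrt{dp/k}$.

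*The first term.* Take $\psi_1(z,a)=\psi_2(z,a)=a$, the same readout, and tokens $\pm e_1/2$. If $\zeta$ is the fraction of positive tokens, then $\widetilde M_f=\zeta-\frac12-\epsilon$. Compare independent signs that are positive with probability $\frac12$ or $\frac12+\eta$, where $\eta=1/(4\sqrt k)$. The total failure probability is at most $2e^{-4}$. The total variation is at most $\frac12\sqrt{e^{1/4}-1}<0.27$. The resulting error is $1/(16\sqrt k)$. ∎

## Appendix D: Proof of Theorem 4.9

*Parts (a) and (b).* Let $G_{ij}^\ell=\xi^\ell_{ij}/(1-\rho)-1$ in masked rows, and $G^\ell_{ij}=0$ in unmasked rows. These entries are independent, centered and bounded by $1$ in absolute value. The matrix $G^\ell=(G^\ell_{ij})_{i,j\in[m]}$ therefore satisfies $\mathbb E\|G^\ell\|\le C\sqrt m$ [Vershynin, 2018, Theorem 4.4.5].

Fix an input. Let $z$ and $\hat z$ be the unmasked and masked states, and put

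$$\nu_i^\ell=\|z_i^\ell-\hat z_i^\ell\|,\qquad\vartheta_i^\ell=\frac1m\sum_j(1+G^\ell_{ij})\chi(\hat z_j^{\ell-1}),\qquad \mu_i^\ell=\Big\|\frac1m\sum_jG^\ell_{ij}\chi(z_j^{\ell-1})\Big\|.$$

Then $\|\vartheta_i^\ell-\theta_\ell(X)\|\le\beta P\nu^{\ell-1}+\mu_i^\ell$.

Evaluate $\theta_\ell(X)$ and $\vartheta_i^\ell$ at the unmasked and masked queries of token $i$. The results have the form $(s,sa)$ and $(\hat s,\hat s\hat a)$, where $a$ and $\hat a$ are the two attention outputs. This also holds for an empty row. Since $s\ge e^{-B}$ and $\|\hat a\|\le1$,

$$\|a-\hat a\|\le e^B\big(\|sa-\hat s\hat a\|+|s-\hat s|\big).$$

Together with (5), this gives

$$\nu_i^\ell\le\beta\big(\nu_i^{\ell-1}+P\nu^{\ell-1}+\mu_i^\ell\big),\qquad0\le i\le m.$$

Moreover, $\sum_{i\in[m]}(\mu_i^\ell)^2\le m^{-2}\|G^\ell\|^2\sum_j\|\chi(z_j^{\ell-1})\|^2$, so $P\mu^\ell\le\beta\|G^\ell\|/m$. Solving the recursion first for $P\nu^\ell$ and then for $\nu_0^\ell$ yields

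$$|M_{f_\xi}(X)-M_f(X)|\le\kappa\sum_{\ell=1}^L\Big(\frac{\|G^\ell\|}m+\mu_0^\ell\Big).\tag{10}$$

For fixed $f$ and $X$, the unmasked states are deterministic, so $\mathbb E\mu_0^\ell\le\beta/\sqrt m$. This proves the first claim of (a). The other two follow by applying it to each fixed attack, and in particular to an optimal attack on $f$.

If the [cls] row is unmasked, then $\mu_0^\ell=0$. The right side of (10) then depends on neither $f$ nor $X$, which proves (b).

*Part (c).* Let $e=d^{-1/2}(1,\dots,1)\in\mathbb R^d$ and $D\ge2$. Take $W_{QK}=0$, $w=(e_1,0)$, $y=1$ and

$$\psi_1(z,a)=\tfrac12\big(\langle e,z\rangle e_1+\langle e,a\rangle e_2\big),\qquad\psi_2(z,a)=\tfrac12\big(\langle e_1,a\rangle-\langle e_2,z\rangle\big)e_1.$$

Let $S_1$ and $S_2$ be the keys kept by [cls] in the two blocks. When both are nonempty, the margin is $\frac14(P_{S_2}-P_{S_1})\langle e,\tilde x_j\rangle$. Without masks, this vanishes identically.

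On the zero sequence, the attacker chooses each $\langle e,\tilde x_j\rangle$ freely in $[-r,r]$. The minimum margin is therefore $-r/2$ times the total variation distance between the uniform laws on $S_1$ and $S_2$. That distance is

$$1-\frac{|S_1\cap S_2|}{\max\{|S_1|,|S_2|\}},$$

which converges in probability to $1-(1-\rho)^2/(1-\rho)=\rho$. ∎
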